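\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\thetheorem}{\arabic{section}.\arabic{theorem}}

\title{\LARGE \bf Periodic Orbits in Right-Angle Pursuit of a Circling Agent:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent can attach itself to a circling collective by following one member with a constant bearing (CB) pursuit law. For equal speeds and bearing angle $\pi/2$, Galloway and Dey found a conserved quantity for the relative motion, and argued by reversibility and nullcline analysis that every trajectory is periodic. In this note we replace that analysis with the intermediate value theorem, and prove periodicity on every nonzero level of the conserved quantity, for both directions of circling at once. We then solve the dynamics on the zero level. This level is empty for clockwise circling. For counter-clockwise circling it is a single trajectory which ends in a collision, and which is the only exception to the original statement.
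\end{abstract}

\section{Background}

Cyclic pursuit with a constant bearing (CB) steering law can organize a group of agents into rectilinear, circling or spiraling formations \cite{GJK13,GJK16}. Galloway and Dey \cite{GD} extended this framework to include \emph{branch} agents, which follow the cycle without influencing it. Their main result \cite[Theorem~3.8]{GD} concerns a branch agent that holds a bearing of $\pi/2$ to a member of a circling formation. It asserts that the relative motion has a conserved quantity $E$, and that every trajectory is periodic.

The proof in \cite{GD}, which is the only one we know of, adapts a method from \cite{MK,HSK}. It shows that the vector field is reversible and appeals to a theorem of Birkhoff \cite{Birkhoff}, which requires each trajectory to meet the fixed set of the reverser twice. To find these meetings, it separates the two directions of circling, and in one of them follows the trajectories through four regions bounded by nullclines.

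In this note we observe that the conservation law ties each of the two state variables to at most two values of the other. A trajectory that never repeats a state therefore cannot oscillate. If $E\neq0$ it must converge to an equilibrium, and the inequality $x+1/x\geq2$ for $x>0$ rules this out. Besides one-variable calculus, the argument uses only existence, uniqueness and continuation of solutions. It also shows that the statement in \cite{GD} needs a small correction: when the circling is counter-clockwise, exactly one trajectory fails to be periodic. We prove the statement for all the others.

The model and the function $E$ are taken from \cite{GD}. The plan of confining a trajectory and then excluding equilibria is classical, and is usually completed by the Poincar\'e--Bendixson theorem or by the structure of regular level curves (see, e.g., \cite{HS,Arnold}). The fact from real analysis that we use in their place is folklore, and is a crude form of Banach's idea of controlling a function by counting preimages \cite{Banach}. Our contribution is the resulting short proof, together with the exceptional trajectory.

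\section{Modeling the Branch Agent}

This section recalls the setting of \cite{GJK13,GD}. The proof uses only the resulting system \eqref{eq:dyn}.

\subsection{Agents and Shape Variables}

The agents move in the plane at unit speed, and agent $i$ steers by choosing its curvature $u_i$. Agents $1,\dots,n-1$ pursue one another in a cycle, while agent $n$ pursues agent $1$. We write $\rho_{ij}$ for the distance between agents $i$ and $j$. Let $\kappa_{n1}$ be the angle from the heading of agent $n$ to its line of sight toward agent $1$, and let $\theta_{1n}$ be the angle from the heading of agent $1$ to its line of sight toward agent $n$. As long as $\rho_{n1}>0$,
\begin{equation}
\begin{aligned}
\dot\theta_{1n}&=-u_1+\frac{\sin\kappa_{n1}+\sin\theta_{1n}}{\rho_{n1}},\\
\dot\rho_{n1}&=-\cos\kappa_{n1}-\cos\theta_{1n}.
\end{aligned}
\label{eq:shape}
\end{equation}

\subsection{Constant Bearing Pursuit of a Circling Agent}

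Under CB pursuit, each agent $i$ keeps its target at a fixed bearing $\alpha_i$. Suppose that $\kappa_{n1}=\alpha_n=\pi/2$, and that the cycle is at a circling equilibrium. Then $\rho_{12}$ is constant and $u_1=2\sin\alpha_1/\rho_{12}\neq0$. Setting
\[
s\triangleq\sin\alpha_1,\quad \theta\triangleq\theta_{1n},\quad
\rho\triangleq\rho_{n1}/\rho_{12},\quad \tau\triangleq t/\rho_{12},
\]
and writing a prime for $d/d\tau$, we obtain from \eqref{eq:shape} the system
\begin{equation}
\theta'=\frac{1+\sin\theta}{\rho}-2s,\qquad \rho'=-\cos\theta,
\label{eq:dyn}
\end{equation}
which is \cite[Eq.~(28)]{GD}. Its state space is the cylinder
\[
\mathcal M\triangleq(\mathbb R/2\pi\mathbb Z)\times(0,\infty).
\]
The circling is counter-clockwise if $s>0$ and clockwise if $s<0$. As in \cite{GD}, we allow both signs.

\section{Periodic Orbits of the Branch Dynamics}

In what follows, solutions are taken on their maximal intervals of existence, and a constant solution counts as periodic. We begin with the fact from real analysis mentioned above.

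\begin{lemma}
\label{lem:limit}
A bounded continuous function $f:[0,\infty)\to\mathbb R$ that takes each value only finitely many times has a limit at infinity.
\end{lemma}
\begin{proof}
Otherwise, by the intermediate value theorem, it would take any value strictly between $\liminf f$ and $\limsup f$ infinitely many times.
\end{proof}

Parts (a) and (b) of the next theorem are the two assertions of \cite[Theorem~3.8]{GD}, with the level $E=0$ removed from (b). Part (c) shows that this level has to be removed.

\begin{theorem}
\label{thm:main}
Let $s\neq0$, and consider a solution of \eqref{eq:dyn} in $\mathcal M$.
\begin{itemize}
\item[(a)] The quantity
\[
E\triangleq\rho(1+\sin\theta)-s\rho^2
\]
is constant along the solution.
\item[(b)] If $E\neq0$, which is always the case for $s<0$, then the solution exists for all time and is periodic.
\item[(c)] If $E=0$, then $s>0$ and, up to a shift of time,
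\begin{equation}
\theta=\frac{\pi}{2}-s\tau,\quad \rho=\frac{1+\cos s\tau}{s},\quad |\tau|<\frac{\pi}{s}.
\label{eq:collision}
\end{equation}
For every $s>0$ this is a solution, and it is not periodic, since $\rho\to0$ as $\tau\to\pm\pi/s$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) By \eqref{eq:dyn} we have $1+\sin\theta-2s\rho=\rho\theta'$, and so
\begin{align*}
E'&=\rho\theta'\cos\theta+(1+\sin\theta-2s\rho)\rho'\\
  &=\rho\theta'(\cos\theta+\rho')=0.
\end{align*}
Clearly $E>0$ if $s<0$. We will use the conservation law in the form
\begin{equation}
1+\sin\theta=\frac{E}{\rho}+s\rho.
\label{eq:level}
\end{equation}

(b) The left side of \eqref{eq:level} is bounded, whereas $|E/\rho+s\rho|\to\infty$ both as $\rho\to0$ and as $\rho\to\infty$. Hence the solution stays in a compact subset of $\mathcal M$, and exists for all time.

Suppose that it is not periodic. By uniqueness, it never repeats a state. Equation \eqref{eq:level} allows at most two angles $\theta$ for each $\rho$, and at most two values of $\rho$ for each $\theta$. Thus each coordinate takes each of its values at most twice. In particular, a continuous real-valued choice of $\theta$ meets $2\pi\mathbb Z$ at most twice, and so is bounded. By Lemma~\ref{lem:limit}, $(\theta,\rho)$ tends to a point $(\theta_*,\rho_*)\in\mathcal M$ as $\tau\to\infty$.

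By \eqref{eq:dyn} the derivatives $\theta'$ and $\rho'$ also have limits, which must be zero because $\theta$ and $\rho$ are bounded. Hence $\cos\theta_*=0$ and $1+\sin\theta_*=2s\rho_*\neq0$, which gives $\sin\theta_*=s\rho_*=1$. Therefore $s>0$ and $E=1/s$. But then \eqref{eq:level} yields
\[
2\;\geq\;1+\sin\theta\;=\;\frac{1}{s\rho}+s\rho\;\geq\;2
\]
at all times. Thus $\theta\equiv\pi/2$, although $\theta$ takes each value at most twice. This contradiction proves (b).

(c) We have seen that $E=0$ requires $s>0$. The zero level is then the curve $s\rho=1+\sin\theta$ in $\mathcal M$, on which \eqref{eq:dyn} reads $\theta'=-s$, $\rho'=-\cos\theta$. The path \eqref{eq:collision} satisfies these equations and passes through every point of the curve. It cannot be extended in $\mathcal M$, since $\rho\to0$ at both ends. The claim now follows from uniqueness.
\end{proof}

\begin{remark}
The exceptional trajectory does occur under the hypotheses of \cite{GD}. For the parameters of Fig.~2(d) in that work, where $\alpha_1=\pi/3$, it is the solution through $(\theta,\rho)=(\pi/2,4/\sqrt3)$. It meets the lines $\theta=\pm\pi/2$ only once, so Birkhoff's theorem does not apply to it. The nullcline argument overlooks the possibility of leaving $\mathcal M$ through $\rho=0$, that is, of a collision between agents $n$ and $1$.
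\end{remark}

\begin{remark}
In polar coordinates \eqref{eq:collision} traces a cardioid, with the collision at its cusp. The CB law is undefined there. If one nevertheless agrees to continue the motion through the cusp by the formulas in \eqref{eq:collision}, then it has period $2\pi/s$. Under this convention, Theorem~\ref{thm:main} gives the statement of \cite{GD} with no exception.
\end{remark}

\begin{remark}
The hypothesis $s\neq0$ holds at every circling equilibrium, and it cannot be dropped. For $s=0$ the line $\theta=-\pi/2$ consists of equilibria. Along any other solution $\theta$ increases strictly without reaching this line, so no such solution is periodic.
\end{remark}

\section{Future work}

Two questions lie beyond the present argument. The first is how the period depends on $E$, which bears on whether the path of the branch agent closes up in the plane, and not only relative to agent $1$. The second concerns the multi-tiered branches proposed in \cite{GD}. An agent that pursues agent $n$ has a target of varying curvature, so its shape dynamics are in general not autonomous and the conservation law \eqref{eq:level} is no longer available.

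\end{document}
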